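# Optimal Optimistic Rates for Adversarially Robust Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hypothesis transfer under test-time attacks. A learner uses $n$ examples to correct an auxiliary model of robust risk $L^{\rm aux}$. It competes with corrections from a reproducing kernel Hilbert space (RKHS), under a smooth monotone loss that need not be convex. For adversarial regularized empirical risk minimization (A-RERM) with parameter $\lambda$, Wang and Arora (2024) state a generalization bound with leading term $L^{\rm aux}/(\lambda\sqrt n)$ and an excess risk of order $n^{-1/4}$.

We show that a simple post-processing of A-RERM reduces this term to $L^{\rm aux}/\sqrt{\lambda n}$. It attains the optimal excess risk $\tilde O(\sqrt{L^*/n}+1/n)$, where $L^*\le L^{\rm aux}$ is the best robust risk in the class. The resulting predictor is improper, and this is unavoidable: the minimax rate of proper learners is $\tilde\Theta(\min\{L^{\rm aux},n^{-1/2}\})$. We also give a corrected generalization bound for A-RERM itself and determine its worst-case excess risk as a function of $L^{\rm aux}$. All upper bounds are dimension-free and allow arbitrary perturbation sets.

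## 1. Introduction

Robust models are usually obtained by adapting a pre-trained model to a new task. Hypothesis transfer learning (HTL) describes this practice by fixing an auxiliary model $f^{\rm aux}$ and learning an additive correction. A useful guarantee should be *optimistic*, meaning that it improves when the auxiliary model is good.

Wang and Arora (2024), henceforth WA, introduced the adversarial version of this problem. Their Theorem 3.1 bounds the robust generalization gap of A-RERM by

$$\tilde O\Big(\tfrac1{\sqrt n}\Big[\big(1+\tfrac1{\sqrt\lambda}\big)\big(\tfrac{L^{\rm aux}}{\sqrt\lambda}+\sqrt{L^{\rm aux}\rho}\big)+\sqrt{L^{\rm aux}}\Big]+\tfrac1n\big(1+\tfrac1{\sqrt\lambda}\big)\big(\sqrt{\tfrac{L^{\rm aux}}\lambda}+\sqrt\rho\big)\Big),\tag{1}$$

where $\rho$ bounds the size of the auxiliary weights. Their Theorem 3.2 derives an excess risk bound from (1).

We improve (1) and determine the best possible rates. The table gives the worst-case excess robust risk when $L^{\rm aux}\le\varepsilon$ and $1/n\le\varepsilon\le1$. We prove matching upper and lower bounds, up to logarithms, for the last three rows.

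| Learner | Excess robust risk |
|---|---|
| A-RERM, as bounded by WA | $\sqrt\varepsilon\,n^{-1/4}$ plus further terms |
| A-RERM with the best $\lambda(n,\varepsilon)$ | $\min\{\varepsilon,\ n^{-1/2}+(\varepsilon/n)^{2/5}\}$ |
| Best proper learner | $\min\{\varepsilon,\ n^{-1/2}\}$ |
| Best learner (post-processed A-RERM) | $\sqrt{\varepsilon/n}$ |

In Section 3, we bound the generalization gap and the excess risk of A-RERM, with and without post-processing. We also show that (1) can fail for A-RERM itself when $\lambda$ and $L^{\rm aux}$ are both small.

In Section 4, we characterize proper learners. At $\varepsilon=n^{-1/2}$ they are limited to the rate $n^{-1/2}$, whereas post-processing achieves $n^{-3/4}$.

### 1.1. Related Work

**Hypothesis Transfer and Optimistic Rates.** Without attacks, optimistic rates for smooth losses are due to Srebro et al. (2010), and Kuzborskij and Orabona (2017) developed them for HTL. Our excess risk bound has the same form as that of Srebro et al., under any attack.

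**Robust Generalization Guarantees.** Mustafa et al. (2022) obtain fast robust rates by covering the perturbation set, which introduces its dimension. Watkins et al. (2024) treat multi-task transfer. For the zero-one loss, Montasser et al. (2019) showed that VC classes can require improper learners, and our lower bound for proper learners adapts their hidden-support argument. Optimal VC rates were obtained by Montasser (2026) and Hanneke and Shaeiri (2026). These do not cover RKHS balls, whose VC dimension can be infinite.

The closest predecessor of our post-processing is Attias and Hanneke (2023). They compress a robust minimizer at one scale, with a separate target for each example. For $\ell_p$ losses this gives sample complexity $\tilde O(\mathrm{fat}\cdot\mathrm{fat}^*/\epsilon^2)$, in terms of the primal and dual fat-shattering dimensions. Compression by running an online learner on adversarial examples appears in Montasser et al. (2021).

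**Stability and Information.** For convex losses, stability gives dimension-free bounds even where uniform convergence fails (Shalev-Shwartz et al., 2010). That argument is unavailable here, and our proofs borrow the following ideas instead:

- low-entropy decompositions into pieces of small covariance (Eldan, 2020);
- supersamples (Steinke and Zakynthinou, 2020), chained information bounds (Asadi et al., 2018), and dyadic blocks of examples (Bousquet et al., 2020);
- bounding the variance of a Bregman remainder by its mean (Carmon et al., 2023);
- enumerating the rounds on which an online learner needs advice (Ben-David et al., 2009);
- codes as a source of overfitting minimizers (Feldman, 2016; Burla and Livni, 2026).

## 2. Problem Setup

**Notation.** We observe i.i.d. examples $z_i=(x_i,y_i)$, $i\le n$, from a distribution $\mathcal D$ on $\mathcal X\times[-1,1]$. Fix $\delta\in(0,1)$ and put $t=\ln(4n/\delta)$. The letters $c,C$ denote positive absolute constants, which $\lesssim$ suppresses. The notation $\tilde O$ also suppresses powers of $t$ and the parameters $H,M,\kappa,\tau$ below. We assume the usual measurability conditions and break ties by fixed rules.

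**Assumption 1.** The loss $\phi:\mathbb R\to[0,M]$ is non-increasing and $\phi'$ is $H$-Lipschitz. The RKHS $\mathcal H$ has kernel bounded by $\kappa$. The auxiliary model $f^{\rm aux}=\sum_j\beta_jf^{\rm aux}_j$ is fixed and bounded.

**Adversarial Attacks.** Each $x$ has an arbitrary nonempty perturbation set $\mathcal U(x)$. The robust margin and robust risk of a predictor $h$ are

$$m_h(z)=\inf_{\tilde x\in\mathcal U(x)}y\,h(\tilde x),\qquad L_{\rm adv}(h)=\mathbb E\,\phi(m_h(z)).$$

### 2.1. Robust Transfer

For $w\in\mathcal H$, let $m(w,z)=m_{w+f^{\rm aux}}(z)$ and $\ell(w,z)=\phi(m(w,z))$. Write $L(w)$ and $\hat L(w)$ for the population and empirical means of $\ell(w,\cdot)$. Set

$$L^{\rm aux}=L(0),\quad \hat L^{\rm aux}=\hat L(0),\quad \mathcal W_\tau=\{w:\|w\|^2\le\tau\},\quad L^*=\min_{\mathcal W_\tau}L=L(w^*).$$

The *excess risk* of $h$ is $L_{\rm adv}(h)-L^*$. A learner is *proper* if it returns $w+f^{\rm aux}$ for some $w\in\mathcal H$, of any norm. With $\mathcal W=\mathcal H$ or $\mathcal W=\mathcal W_\tau$, A-RERM returns

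$$\hat w\in\operatorname*{argmin}_{w\in\mathcal W}\ \hat L(w)+\lambda\|w\|^2 .$$

These minima exist by weak lower semicontinuity. Comparison with $w=0$ gives $\hat L(\hat w)+\lambda\|\hat w\|^2\le\hat L^{\rm aux}$.

Our lower bounds use *standard instances*. These have $H=\tau=1$, $M\le6$, $\kappa\le16$, a single auxiliary hypothesis with weight 1 and $|f^{\rm aux}|\le4$, and an $\ell_2$ attack.

### 2.2. Normalization

In algorithms and upper-bound proofs we take $H=\kappa=1$. To arrange this, multiply all predictors by $\sqrt H$, replace $\phi$ by $\phi(\cdot/\sqrt H)$, and divide the kernel by $\kappa$. Squared norms are then multiplied by $H\kappa$, and $\lambda$ is divided by $H\kappa$.

The function $m(\cdot,z)$ is now concave and 1-Lipschitz. Fix supergradients $g(w,z)$, which have norm at most 1, and put $\nabla\ell(w,z)=\phi'(m(w,z))\,g(w,z)$.

## 3. Robust Generalization Guarantees

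Our post-processing turns any $u\in\mathcal H$ into a predictor $\tilde h_u$, which we call its *cascade*. Let $R$ be the least number $2^aM$, $a\in\{0,1,\dots\}$, with $R\ge\|u\|^2$. Put $J=\lceil\log_4n\rceil$, $\gamma_j=2^{-j}\sqrt R$, and $\bar z_i=(x_i,\operatorname{sign}y_i)$, where $\operatorname{sign}0=1$.

1. For each $j=0,\dots,J$, start from $v_j=0$. While some $i$ has $m(v_j,\bar z_i)<m(u,\bar z_i)-\gamma_j$, add $\gamma_j\,g(v_j,\bar z_i)$ to $v_j$.
2. Put $h_0=v_0+f^{\rm aux}$. For $j\ge1$, let $h_j(x)$ be $v_j(x)+f^{\rm aux}(x)$ clipped to the interval $[h_{j-1}(x)-\gamma_j,\ h_{j-1}(x)+\gamma_j]$.
3. Return $\tilde h_u=h_J$.

Step 1 makes $O(n)$ Perceptron updates in total.

### 3.1. Bounding the Robust Generalization Gap

**Theorem 3.1.** Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $u\in\mathcal H$,

$$\sqrt{L_{\rm adv}(\tilde h_u)}\le\sqrt{\hat L(u)}+C\sqrt{\frac{(H\kappa\|u\|^2+M)\,t^3}{n}} .$$

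In particular, for every $\lambda>0$,

$$L_{\rm adv}(\tilde h_{\hat w})-\hat L(\hat w)\le\tilde O\Big(\frac{\hat L^{\rm aux}}{\sqrt{\lambda n}}+\sqrt{\frac{\hat L^{\rm aux}}n}+\frac{1+\hat L^{\rm aux}/\lambda}n\Big).$$

The leading term is smaller than that of (1) by a factor $\sqrt\lambda$, and $\rho$ has disappeared. The first display also gives a fast rate whenever fine-tuning reaches a small training loss with bounded norm, even from a poor initialization.

Without post-processing, two further terms appear.

**Theorem 3.2.** Let Assumption 1 hold, put $K=\max\{1,H\kappa/\lambda\}$, and suppose $n\ge CK^{3/2}t^2$. With probability at least $1-\delta$,

$$|L(\hat w)-\hat L(\hat w)|\lesssim t\sqrt{\frac{M\big(\hat L(\hat w)+H\kappa\|\hat w\|^2\big)}n}+\frac{t^2K^{3/2}\hat L(\hat w)}n+\frac{t^3MK}n .$$

For $\lambda\le1$ this is

$$\tilde O\Big(\sqrt{\frac{\hat L^{\rm aux}}{\lambda n}}+\frac{\hat L^{\rm aux}}{\lambda^{3/2}n}+\frac1{\lambda n}\Big).$$

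For constant $\rho$, the first term already occurs in (1). The second improves the leading term of (1) by a factor $\sqrt{\lambda n}$. The next result shows that the second and third terms are both needed.

**Theorem 3.3.** Let $n\ge C$. In each case below there is a standard instance on which the conclusion holds with probability at least $1/3$.

(a) Let $\varepsilon\in(0,1]$, $C\ln n\le K\le\sqrt n$ and $0<\lambda\le1/K$. Then $L^{\rm aux}\le\varepsilon$, and both $L(\hat w)-\hat L(\hat w)$ and $L(\hat w)-L^*$ are at least $c\,\varepsilon K^{3/2}/(n\sqrt{\ln n})$.

(b) Let $C\sqrt{n\ln n}\le K\le n^{2/3}$ and $\lambda=1/K$. Then $L^{\rm aux}\le C\lambda$ and $L(\hat w)-\hat L(\hat w)\ge cK/(n\ln n)$.

At $\lambda=n^{-3/5}$, part (b) gives a gap of at least $cn^{-2/5}/\ln n$, while (1) is $\tilde O(n^{-1/2})$. So (1) does not hold for every $\lambda$. The difficulty lies in the proof of WA's Theorem A.5. The adversarial examples there depend on the maximizing hypothesis, and hence on the Rademacher signs, so the term discarded as having mean zero need not vanish. Our proofs use none of WA's results.

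### 3.2. Excess Robust Risk

**Theorem 3.4.** Let Assumption 1 hold. Take $\mathcal W=\mathcal W_\tau$ and $\lambda=M/(n\tau)$, and put $\Delta=(H\kappa\tau+M)t^3/n$. With probability at least $1-2\delta$,

$$L_{\rm adv}(\tilde h_{\hat w})-L^*\lesssim\sqrt{L^*\Delta}+\Delta .$$

Conversely, let $\varepsilon\in[1/n,1]$. For every learner there is a standard instance with $L^{\rm aux}\le\varepsilon$ on which its excess risk is at least $c\sqrt{\varepsilon/n}$ with probability at least $1/3$.

This choice of $\lambda$ requires no knowledge of $L^{\rm aux}$ or $L^*$.

**Corollary 3.5.** Let $\varepsilon\in[1/n,1]$, and choose $\lambda$ optimally as a function of $(n,\varepsilon)$. The worst-case excess risk of A-RERM over standard instances with $L^{\rm aux}\le\varepsilon$, at confidence $3/4$, is

$$\tilde\Theta\big(\min\{\varepsilon,\ n^{-1/2}+(\varepsilon/n)^{2/5}\}\big).$$

## 4. Proper Learning via Branching Stochastic Adversarial Training

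Part of the difference between A-RERM and its cascade can be recovered by a proper learner. In normalized units, put

$$n'=\lfloor n/2\rfloor,\qquad R=\tau+M,\qquad \eta=\sqrt{R/(Mn')},\qquad \gamma=2\sqrt{\eta M}.$$

Let $\Pi$ be the projection onto $\mathcal W_\tau$. For every $a\in\{-1,0,1\}^{n'}$ with at most $5\sqrt{Rn't/M}$ nonzero entries, start from $w_1=0$ and run

$$w_{s+1}=\begin{cases}\Pi\big(w_s-\eta\nabla\ell(w_s,z_s)\big),&a_s=0,\\ \Pi\big(w_s+a_s\gamma\,g(w_s,z_s)\big),&a_s\ne0.\end{cases}$$

Among the iterates $w_1,\dots,w_{n'}$ of all runs, return the one with least robust loss on the remaining $n-n'$ examples. Call it $\bar w$.

**Theorem 4.1.** Under Assumption 1, for $n\ge2$, with probability at least $1-\delta$,

$$L(\bar w)-L^*\lesssim\sqrt{M(H\kappa\tau+M)\,t^3/n}.$$

Returning $f^{\rm aux}$ unchanged has excess risk at most $L^{\rm aux}$. The better of these two options is optimal among proper learners.

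**Theorem 4.2.** Let $n\ge C$ and $\varepsilon\in[1/n,1]$. For every proper learner, possibly randomized, there is a standard instance with $L^{\rm aux}\le\varepsilon$ on which its excess risk is at least $c\min\{\varepsilon,(n\ln n)^{-1/2}\}$ with probability at least $3/4$.

## 5. Conclusion and Discussion

We determined the optimistic rates of A-RERM, of proper learners, and of unrestricted learners in robust HTL. Attacks do not change the classical optimistic rate, but attaining it requires leaving the additive model, even though the class is convex.

Several limitations remain. The rates are tight only up to logarithms, and our hard instances, including their losses, may depend on $n$ and $\varepsilon$. We do not treat the two-layer networks considered by WA. The learner of Section 4 makes $\exp(\tilde O(\sqrt n))$ runs. Finally, we do not know the proper minimax rate in terms of $L^*$ alone when $L^*\ll n^{-1/2}$.

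## References

- Asadi, A., Abbe, E., Verdú, S. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
- Attias, I., Hanneke, S. Adversarially robust PAC learnability of real-valued functions. ICML, 2023.
- Ben-David, S., Pál, D., Shalev-Shwartz, S. Agnostic online learning. COLT, 2009.
- Bercu, B., Touati, A. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.
- Bousquet, O., Klochkov, Y., Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. COLT, 2020.
- Burla, T., Livni, R. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- Carmon, D., Livni, R., Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
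- Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- Hanneke, S., Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Kuzborskij, I., Orabona, F. Fast rates by transferring from auxiliary hypotheses. Machine Learning, 2017.
- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- Montasser, O., Hanneke, S., Srebro, N. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- Montasser, O., Hanneke, S., Srebro, N. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
- Mustafa, W., Lei, Y., Kloft, M. On the generalization analysis of adversarial learning. ICML, 2022.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K. Learnability, stability and uniform convergence. JMLR, 2010.
- Srebro, N., Sridharan, K., Tewari, A. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
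- Steinke, T., Zakynthinou, L. Reasoning about generalization via conditional mutual information. COLT, 2020.
- Wang, Y., Arora, R. Adversarially robust hypothesis transfer learning. ICML, 2024.
- Watkins, A., Nguyen-Tang, T., Ullah, E., Arora, R. Adversarially robust multi-task representation learning. NeurIPS, 2024.

## A. Missing Proofs in Section 3

Write $P$ and $P_n$ for population and empirical means. A nonnegative 1-smooth function satisfies $\phi'^2\le2\phi$. Hence $\phi$ is $\sqrt{2M}$-Lipschitz, $\sqrt\phi$ is $2^{-1/2}$-Lipschitz, $\|\nabla\ell\|^2\le2\ell$, and

$$(\phi(s)-\phi(s'))^2\le(s-s')^2\,(\phi(s)+\phi(s')).\tag2$$

Let $g=g(u,z)$. Concavity of $m$, together with monotonicity and smoothness of $\phi$, gives

$$\ell(w,z)\ge\phi\big(m(u,z)+\langle g,w-u\rangle\big)\ge\ell(u,z)+\langle\nabla\ell(u,z),w-u\rangle-\tfrac12\langle g,w-u\rangle^2.\tag3$$

For fixed $w$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

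$$|L(w)-\hat L(w)|\le\sqrt{2ML(w)t/n}+Mt/n.\tag4$$

### A.1. Proof of Theorem 3.1

We may assume $R\le nM$, since otherwise the bound is trivial.

*Compression.* At an update, concavity gives $\langle g(v_j,\bar z_i),u-v_j\rangle>\gamma_j$. So $\|v_j-u\|^2$ decreases by at least $\gamma_j^2$, and level $j$ makes at most $4^j$ updates. Given $R$, the predictors $h_0,\dots,h_j$ are determined by the update indices at levels $0,\dots,j$ and the examples at those indices. There are at most $2\cdot4^j$ such indices and at most $(n+1)^{2\cdot4^j}$ choices of the index sequences.

*Margins.* For $s=\pm1$, clipping gives

$$s\,h_j\ge\min\{s(v_j+f^{\rm aux}),\ s\,h_{j-1}+\gamma_j\}.$$

Since $\gamma_{j-1}=2\gamma_j$, induction yields $m_{h_j}(\bar z_i)\ge m(u,\bar z_i)-\gamma_j$. Multiplying by $|y_i|\le1$ gives the same inequality for $z_i$.

Define the shifted losses $\ell_j(z)=\phi(m_{h_j}(z)+\gamma_j)$. We have just shown that $P_n\ell_J\le\hat L(u)$. Since $|h_j-h_{j-1}|\le\gamma_j$ everywhere, for all $z$,

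$$0\le(m_{h_{j-1}}(z)+\gamma_{j-1})-(m_{h_j}(z)+\gamma_j)\le2\gamma_j .$$

Thus $\ell_0\le\dots\le\ell_J$. Put $d_0=\ell_0$ and $d_j=\ell_j-\ell_{j-1}$. By (2) and $M\le\gamma_0^2$,

$$d_j^2\le8\gamma_j^2\,\ell_J\qquad(0\le j\le J).\tag5$$

*Concentration.* We use a self-normalized bound in the style of Bercu and Touati (2008). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. So for any fixed bounded $d$ and any $s>0$,

$$\mathbb E\exp\Big(s(Pd-d(z))-\tfrac{s^2}2(Pd^2+d(z)^2)\Big)\le1 .$$

The exponent is also at most 1 for every $z$.

Fix $R$, $j$, the index sequences, and a power of two $\alpha\in[1/n,1]$. Take $s=\alpha/\gamma_j^2$ and condition on the indexed examples, which fixes $d_j$. Apply Markov's inequality to the other examples and the deterministic bound to the indexed ones. A union bound shows that, with probability at least $1-\delta$, for all these choices,

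$$(P-P_n)d_j\le\frac{\alpha}{2\gamma_j^2}(P+P_n)d_j^2+\frac{C4^jt\,\gamma_j^2}{\alpha n}.$$

This event does not depend on $u$. Let $X=(P+P_n)\ell_J$ and $Y=Rt/n$. By (5), the right side is at most $4\alpha X+CY/\alpha$. Since $X\le2R$, we can choose $\alpha$ within a factor 2 of $\min\{1,\sqrt{Y/X}\}$. Summing over $j$ gives

$$(P-P_n)\ell_J\lesssim t(\sqrt{XY}+Y).$$

It follows that $\sqrt{P\ell_J}\le\sqrt{P_n\ell_J}+Ct\sqrt Y$. Indeed, this is immediate if $\sqrt{P\ell_J}+\sqrt{P_n\ell_J}<\sqrt Y$, and otherwise we divide by that sum.

Finally, the Lipschitz property of $\sqrt\phi$ gives $\sqrt{L_{\rm adv}(h_J)}\le\sqrt{P\ell_J}+\gamma_J$. Since $\gamma_J^2\le R/n$ and $R\le2\|u\|^2+M$, the theorem follows. ∎

### A.2. Flat Partitions

Let $W$ be an $\mathcal H$-valued random variable on a finite probability space. For a partition $\mathcal G$, let $\operatorname{Ent}(\mathcal G)$ be its Shannon entropy, $U=\mathbb E[W\mid\mathcal G]$, and $V(\mathcal G)=\mathbb E\|W-U\|^2$. Call $\mathcal G$ *$\theta$-flat* if

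$$\mathbb E[\langle v,W-U\rangle^2\mid\mathcal G]\le\theta\|v\|^2$$

in every cell and for every $v$. The first lemma is a cell-by-cell analogue of Eldan's decomposition.

**Lemma A.1.** Every $\mathcal G$ has a $\theta$-flat refinement $\mathcal G'$ with

$$\operatorname{Ent}(\mathcal G')-\operatorname{Ent}(\mathcal G)\le6\,(V(\mathcal G)-V(\mathcal G'))/\theta.$$

In particular, suppose $\|W\|^2\le R$ and we refine the trivial partition successively at decreasing scales $\theta_j$. Then $\operatorname{Ent}(\mathcal G_j)\le6R/\theta_j$.

*Proof.* Choose the refinement that minimizes $V+(\theta/6)\operatorname{Ent}$. The entropy bound is then immediate, and it telescopes to the last claim.

Within a cell, let $X=\langle v,W-U\rangle$ with $\|v\|=1$. Suppose $p=\Pr(X>s)>0$ for some $s>0$. Splitting off this event lowers the conditional variance by at least $ps^2$ and raises the conditional entropy by at most $p\ln(e/p)$. Minimality gives $p\le e^{1-6s^2/\theta}$. The same holds for $-X$, so integration yields $\mathbb EX^2\le2e\theta/6\le\theta$. ∎

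**Lemma A.2.** Let $\mathcal G$ be $\theta$-flat. Fix $z$ and put $D=\ell(W,z)-\ell(U,z)$. Then

$$\mathbb E[D\mid\mathcal G]\ge-\theta/2,\qquad \mathbb ED^2\le2M\,\mathbb ED+5M\theta .$$

*Proof.* Let $D_1=\phi(m(U,z)+\langle g(U,z),W-U\rangle)-\ell(U,z)$. By (3), $0\le D-D_1\le M$ and $\mathbb E[D_1\mid\mathcal G]\ge-\theta/2$. The Lipschitz bound on $\phi$ gives $\mathbb ED_1^2\le2M\theta$. Now use $D^2\le2D_1^2+2M(D-D_1)$. ∎

### A.3. Proof of Theorem 3.2

After normalization, $\lambda\ge1/K$. Fix $n$ pairs $(z_i^+,z_i^-)$. For $\sigma\in\{\pm1\}^n$, let $\hat L_\sigma$ be the empirical risk on $(z_i^{\sigma_i})_{i\le n}$, and let $W=W(\sigma)$ be the output of A-RERM on that sample. Expectations below are over $\sigma$ uniform on a set $E\subseteq\{\pm1\}^n$. Define

$$F_i(w)=\ell(w,z_i^-)-\ell(w,z_i^+),\qquad\Lambda_I(w)=\sum_{i\in I}\big(\ell(w,z_i^+)+\ell(w,z_i^-)\big),$$

$$\Gamma(U)=\mathbb E\big[\hat L_{-\sigma}(U)-\hat L_\sigma(U)\big]=\frac1n\mathbb E\sum_i\sigma_iF_i(U).$$

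Any $U=\mathbb E[W\mid\mathcal G]$ lies in $\mathcal W$. The optimality of $W$ therefore gives

$$\mathbb E\big[\hat L_\sigma(W)-\hat L_\sigma(U)\big]\le\lambda\,\mathbb E\big[\|U\|^2-\|W\|^2\big]=-\lambda V(\mathcal G).\tag6$$

Suppose $\mathcal G$ determines all signs outside a set $I$. Its *deficiency* on $I$ is

$$\mathcal E=|I|\ln2-\operatorname{Ent}(\sigma\mid\mathcal G).$$

Refining $\mathcal G$ increases $\mathcal E$ by the added entropy. Passing to $I'\subseteq I$ while revealing the signs in $I\setminus I'$ does not increase it.

For $i\in I$, let $b_i$ be the conditional mean of $\sigma_i$ given $\mathcal G$ and the earlier signs in $I$. The chain rule and Pinsker's inequality give $\sum_{i\in I}\mathbb Eb_i^2\le2\mathcal E$. Hence, for $\mathcal G$-measurable $d_i$,

$$\Big|\mathbb E\sum_{i\in I}\sigma_id_i\Big|=\Big|\mathbb E\sum_{i\in I}b_id_i\Big|\le\Big(2\mathcal E\ \mathbb E\sum_{i\in I}d_i^2\Big)^{1/2}.\tag7$$

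Put $N=400Kt$. The hypothesis on $n$ ensures $N\le n/2$.

**Lemma A.3.** Suppose $\mathcal G$ determines the signs outside $I$, is $\theta$-flat, and has deficiency at most $N$. Suppose also that $\Lambda_I(W)\le T'$ on $E$ and $\theta\ge2NT'/n^2$. Then $V(\mathcal G)\le6K\theta$.

*Proof.* Put $V=V(\mathcal G)$, $Y=W-U$, and

$$\zeta_i=\tfrac12\big(\nabla\ell(U,z_i^+)-\nabla\ell(U,z_i^-)\big),\qquad G^2=\mathbb E\sum_{i\in I}\|\zeta_i\|^2.$$

By Lemma A.2, $G^2\le\mathbb E\Lambda_I(U)\le T'+n\theta\le n^2\theta/N$.

Insert (3) into (6). Bounding each quadratic term by its sum over both members of the pair shows that these terms contribute at most $\theta$. Linear terms with $\mathcal G$-measurable coefficients have mean zero. Therefore

$$V/K\le\theta+\frac1n\Big|\mathbb E\sum_{i\in I}\sigma_i\langle\zeta_i,Y\rangle\Big|.$$

Write $\sigma_i=(\sigma_i-b_i)+b_i$. The martingale $\sum_{i\in I}(\sigma_i-b_i)\zeta_i$ has second moment at most $G^2$, so the first part contributes at most $G\sqrt V$. By Cauchy–Schwarz and flatness, the second part contributes at most $G\sqrt{2N\theta}$.

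Since $N\ge K$, we obtain $V\le K\theta+\sqrt{K\theta V}+\sqrt2K\theta$. Hence $V\le(3+2\sqrt2)K\theta$. ∎

**Proposition A.4.** Let $E_0\subseteq\{\pm1\}^n$ have size at least $2^ne^{-t}$. Suppose that $\|W\|^2\le R\le nM$ and $\Lambda_{[n]}(W)\le nT$ on $E_0$. Then, for some nonempty $E\subseteq E_0$,

$$|\Gamma(W)|\le C\Big(t\sqrt{M(R+T)/n}+t^2K^{3/2}T/n+t^3MK/n\Big).\tag8$$

*Proof.* **Step 1: balanced blocks.** Put $\bar T=T+M/K$, $l_0=\lfloor\log_2(n/N)\rfloor$ and $T_l=4\cdot2^{-l}n\bar T$. Give each index an independent uniform label in $\{0,1\}^{l_0}$. A level-$l$ block is the set of indices with a given prefix of length $l$.

A sum of independent $[0,2M]$-valued variables with mean $\mu$ exceeds $2\mu+2Mt$ with probability at most $e^{-t}$. Also $2^{-l}n\bar T\ge NM/K\ge Mt$ for $l\le l_0$. There are at most $2n/N$ blocks. So for each $\sigma\in E_0$, with probability at least $1/2$, every block $I$ satisfies $\Lambda_I(W)\le T_l$, where $l$ is its level.

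Fix labels for which this holds on at least half of $E_0$, and let $E$ be that subset. The trivial partition of $E$ has deficiency at most $2t$.

**Step 2: partitions.** Put $\theta^*=2NT_0/n^2$, which is at least $8M/n$. Let $J\ge0$ be least with $2^J\theta^*\ge R$, and put $\theta_j=2^{J-j}\theta^*$. Then $J+l_0\le3\log_2n\le5t$.

The trivial partition $\mathcal G_0$ is $\theta_0$-flat. Apply Lemma A.1 successively to obtain $\theta_j$-flat partitions $\mathcal G_j$ for $j\le J$. Assign $\mathcal G_J$ to the root block $[n]$. For a level-$l$ block $I'$ with parent $I$, refine the partition of $I$ by the signs in $I\setminus I'$. Then apply Lemma A.1 at scale $\theta_{J+l}=2NT_l/n^2$.

We claim that every partition has deficiency at most $N$ and variance at most $6K$ times its scale. Along a branch, the variance bound at one step limits the increase in deficiency at the next step to $72K$. The deficiency is thus at most $2t+72K\cdot5t\le N$, and Lemma A.3 gives the next variance bound. The claim follows by induction.

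Write $U_j$ and $U_I$ for the corresponding conditional means.

**Step 3: from $U_J$ to $W$.** Consider a level-$l$ block $I$. By Lemma A.2, $\Lambda_I(U_I)\le T_l+n\theta_{J+l}\le2T_l$ pointwise. So (2) gives

$$\mathbb E\sum_{i\in I}\big(F_i(W)-F_i(U_I)\big)^2\le6T_l\,\mathbb E\|W-U_I\|^2\lesssim4^{-l}KN\bar T^2.\tag9$$

Telescope $F_i(W)-F_i(U_J)$ along the blocks containing $i$. By (7) and (9), the passage from its parent to a level-$l$ block contributes $O(2^{-l}N\sqrt K\,\bar T)$ to $n(\Gamma(W)-\Gamma(U_J))$. There are $2^l$ blocks at level $l$.

For the passage from the leaves to $W$, use Cauchy–Schwarz, (9), and

$$\sum_{I\text{ leaf}}\sqrt{|I|}\le\sqrt{n2^{l_0}}\le2^{l_0}\sqrt{2N}.$$

This contributes $O(N\sqrt K\,\bar T)$. In total,

$$|\Gamma(W)-\Gamma(U_J)|\lesssim t^2K^{3/2}\bar T/n.\tag{10}$$

**Step 4: from $U_0$ to $U_J$.** Let $x=\max_{j\le J}|\Gamma(W)-\Gamma(U_j)|$. By (6),

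$$\tfrac1n\mathbb E\big[\Lambda_{[n]}(W)-\Lambda_{[n]}(U_j)\big]=2\,\mathbb E\big[\hat L_\sigma(W)-\hat L_\sigma(U_j)\big]+\Gamma(W)-\Gamma(U_j)\le x .$$

Summing Lemma A.2 over all $2n$ points therefore gives

$$\mathbb E\sum_i\big(F_i(W)-F_i(U_j)\big)^2\le Mn(4x+20\theta_j).$$

The deficiency $\mathcal E_j$ of $\mathcal G_j$ is at most $\min\{N,\ 2t+6R/\theta_j\}$. By (7),

$$|\Gamma(U_j)-\Gamma(U_{j-1})|\lesssim\sqrt{\mathcal E_jM(x+\theta_j)/n}.$$

If $J\ge1$ then $\theta_1<R$, so $\sum_{j=1}^J\sqrt{\mathcal E_j\theta_j}\lesssim t\sqrt R$. Consequently,

$$x\le|\Gamma(W)-\Gamma(U_J)|+Ct\sqrt{NMx/n}+Ct\sqrt{MR/n}.$$

Solving for $x$ and using (10) bounds $x$ by the right side of (8).

Finally, the trivial partition is $R$-flat, so $\sum_iF_i(U_0)^2\le M\Lambda_{[n]}(U_0)\le Mn(T+R)$. By (7), $|\Gamma(U_0)|\le2\sqrt{tM(T+R)/n}$. ∎

*Proof of Theorem 3.2.* Draw the pairs i.i.d. from $\mathcal D$ and $\sigma$ uniformly from $\{\pm1\}^n$. Let $R$ and $T$ range over the numbers $2^aM/n$ in $[M/n,nM]$.

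Fix the pairs, $R$, $T$ and a sign. Consider the set of $\sigma$ that satisfy the two constraints of Proposition A.4 and for which $\pm(\hat L_{-\sigma}(W)-\hat L_\sigma(W))$ exceeds the right side of (8). By the proposition, this set has probability less than $e^{-t}$. There are at most $n$ choices of $(R,T,\pm)$, because $n\ge C$.

Since $\|W\|^2\le KM\le nM/2$, we may round the actual norm and loss up to this grid. Thus, with probability at least $1-\delta/4$, the right side of (8) bounds $|\hat L_{-\sigma}(W)-\hat L_\sigma(W)|$ up to a constant factor, with

$$R=\|W\|^2+M/n,\qquad T=\hat L_\sigma(W)+\hat L_{-\sigma}(W)+M/n .$$

Write $\hat L_{-\sigma}\le\hat L_\sigma+|\hat L_{-\sigma}-\hat L_\sigma|$. The last term can be absorbed into the left side, using AM–GM and $t^2K^{3/2}/n\le1/C$.

The unselected sample is independent of $W$, so (4) compares $\hat L_{-\sigma}(W)$ with $L(W)$. The same absorption then replaces $\hat L_{-\sigma}(W)$ by $L(W)$. ∎

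### A.4. Proof of Theorem 3.3

**Lemma A.5.** Let $\mathcal P$ be a polytope in the unit ball of $\mathbb R^d$ with $0\in\mathcal P$. For $z$ in a finite set, let $m_0(\cdot,z)$ be a finite minimum of affine functions with slopes of norm at most 2 and intercepts in $[0,4]$. There are a kernel, an auxiliary model and an attack, as allowed in a standard instance, such that $\mathcal H=\mathbb R^d$ and

$$m(w,z)=m_0(w,z)-2\operatorname{dist}(w,\mathcal P).$$

Projection onto $\mathcal P$ increases no loss, and A-RERM always returns a point of $\mathcal P$.

*Proof.* We have $2\operatorname{dist}(w,\mathcal P)=\max_{\|v\|\le2}\big(\langle v,w\rangle-\max_{u\in\mathcal P}\langle v,u\rangle\big)$. The desired margin is therefore $\min_{(v,s)\in A_z}(\langle v,w\rangle+s)$ for a compact convex set $A_z\subseteq\{\|v\|\le4,\ |s|\le4\}$.

Let $\mathcal X\subset\mathbb R^{d+1}$ be a union of disjoint balls of radius 6, with centers $x_z$ labeled 1. Use the $\ell_2$ attack of radius 6. On the ball around $x_z$, define $(\varphi(x),f^{\rm aux}(x))$ as the projection of $x-x_z$ onto $A_z$. This map is onto $A_z$, and the features $\varphi(x)$ span $\mathbb R^d$. Take the kernel $\langle\varphi(x),\varphi(x')\rangle$.

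Since $m_0$ is 2-Lipschitz, projection onto $\mathcal P$ decreases no margin. It strictly decreases the norm of any point outside $\mathcal P$. ∎

**The loss.** Define $\phi_0$ by $\phi_0(4)=0$ and $\phi_0'(s)=-\max\{0,\min\{s,1,4-s\}\}$. It is 1-smooth and takes values in $[0,3]$. It equals $3-s^2/2$ on $[0,1]$, $7/2-s$ on $[1,3]$, and $(4-s)^2/2$ on $[3,4]$.

**The code.** Given an integer $k$, put $b=\lfloor k/(16\ln(2n+1))\rfloor$. We assign to each $B\subseteq[2n]$ a unit vector $c_B\in\{0,k^{-1/2}\}^{2k}$ such that

$$\langle c_B,c_{B'}\rangle\le3/4\quad\text{whenever }0<|B\triangle B'|\le2b .$$

Choose the vectors greedily, in the form $k^{-1/2}(s,\mathbf 1-s)$ with $s\in\{0,1\}^k$. By Hoeffding's inequality, each neighbor excludes at most an $e^{-k/8}$ fraction of the strings. There are fewer than $(2n+1)^{2b}\le e^{k/8}$ neighbors, so a choice always remains.

**The polytope.** Given a family $\mathcal B$ of subsets of $[2n]$ and scalars $\xi,r$, put

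$$w_B=(\xi\mathbf 1_B,\ rc_B,\ re_B)\in\mathbb R^{2n}\times\mathbb R^{2k}\times\mathbb R^{\mathcal B},\qquad\mathcal P=\operatorname{conv}\big(\{0\}\cup\{w_B:B\in\mathcal B\}\big).$$

Write a point of $\mathcal P$ as $w=(p,v,q)=\sum_B\mu_Bw_B$, and let $Q=\sum_B\mu_B^2$. If $Q\ge1/2$, then some $q_B\ge r/2$.

Suppose the sets in some subfamily have pairwise symmetric differences of size at most $2b$. Let $f$ be the total $\mu$-mass of the sets outside it. Expanding $\|v\|^2$ gives

$$\|v\|^2\le r^2(3+Q+2f)/4.\tag{11}$$

**The distribution.** There are *code examples* $j\in[2k]$, each of probability $1/(4k)$, and *tag examples* $i\in[2n]$, each of probability $1/(4n)$. Let $S$ be the set of observed tags. In both parts, take $k=\lfloor K/70\rfloor$ and $a=\sqrt{70k\lambda}\le1$. On $\mathcal P$, the loss of code example $j$ will be a constant minus $a^2v_j^2/2$.

By a Chernoff bound, with probability at least $5/6$ all code frequencies lie in $(1\pm\frac1{35})/(4k)$. On this event, the coefficient of each $-v_j^2$ in $\hat L$ lies in $[8.5\lambda,9\lambda]$.

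Let $\Psi(w)$ be the contribution of the code examples to $\hat L(w)$, plus $\lambda(\|v\|^2+\|q\|^2)$. By (11), for every vertex $w_B$,

$$\Psi(w)-\Psi(w_B)\ge-8\lambda\|v\|^2+\lambda r^2Q+6.5\lambda r^2\ge\lambda r^2\big(\tfrac12-Q-4f\big).\tag{12}$$

**Part (a).** Take $\mathcal B=\{B:|B|\le n\}$, $\xi=K/(12n)$ and $r=\xi\sqrt b/2$. Then $\xi\sqrt n\le1/12$ and $r\le1/24$, so $\mathcal P$ lies in the unit ball. Use the loss $\phi_0$ and the margins

$$m_0(w,j)=av_j,\qquad m_0(w,i)=2+\lambda K(p_i-\bar p)-\max_{B\not\ni i}q_B,\qquad\bar p=\tfrac1{2n}\sum_ip_i .$$

On $\mathcal P$ the tag margins lie in $[1,3]$, where $\phi_0$ has slope $-1$.

Let $N_i$ count the occurrences of tag $i$, and let $n_1=\sum_iN_i$. With probability at least $1/3$, both (12) and $n_1\ge n/2$ hold. The part of the objective that depends on $p$ is

$$-12\lambda\xi\sum_i\Big(N_i-\frac{n_1}{2n}\Big)p_i+\lambda\|p\|^2 .$$

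The bracket is at least $1/2$ on $S$ and at most $-1/4$ off $S$. Take the subfamily $\{B:|B\triangle S|\le b\}$ in (11). Since $p\in[0,\xi]^{2n}$, the display exceeds its value at $\xi\mathbf 1_S$ by at least

$$(3\lambda\xi-2\lambda\xi)\,\|p-\xi\mathbf 1_S\|_1\ge\lambda\xi^2bf=4\lambda r^2f.$$

On observed tags, the terms $\max_{B\not\ni i}q_B$ are nonnegative and vanish at $w_S$. Together with (12), this shows that the objective at $w$ exceeds that at $w_S$ by at least $\lambda r^2(\frac12-Q)$. Hence $\hat w$ has $Q\ge1/2$, and some $q_B\ge r/2$.

At least $n$ tags lie outside this $B$, and $p_i-\bar p$ has mean zero over the tags. Therefore

$$L(\hat w)-L(0)\ge r/8-9\lambda r^2\ge r/16\ge cK^{3/2}/(n\sqrt{\ln n}).$$

Moreover $L^*\le L(0)$, and $n_1\ge n/2$ implies $\hat L(\hat w)\le\hat L(0)\le L(0)=9/4$.

Finally, put $s=\varepsilon/3$. Replace $\phi_0$ by $s\phi_0(\cdot/\sqrt s)$ and $f^{\rm aux}$ by $\sqrt s\,f^{\rm aux}$. The new objective at $\sqrt s\,w$ is $s$ times the old objective at $w$, and $H$ is unchanged. This proves (a).

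**Part (b).** Take $\mathcal B=\{B:|B|=2n-b\}$, $\xi=0$ and $r=1/2$. Then (11) holds with $f=0$. Use the 1-smooth loss $\phi_0(s)+k^{-1}\phi_0(\sqrt k(s-4))$ and the margins

$$m_0(w,j)=4+av_j,\qquad m_0(w,i)=4-\max_{B\not\ni i}q_B.$$

On $\mathcal P$, the losses are

$$\ell(w,j)=\frac3k-\frac{a^2v_j^2}2,\qquad\ell(w,i)=\frac3k+\frac12\max_{B\not\ni i}q_B^2.\tag{13}$$

Thus $\hat L(\hat w)\le\hat L(0)=L^{\rm aux}=3/k$. Comparing with a vertex $w_B$ with $B\supseteq S$, inequality (12) forces $Q\ge1/2$ at $\hat w$. So $b$ tags have loss at least $1/32$, and

$$L(\hat w)-\hat L(\hat w)\ge\frac b{128n}-\frac3k\ge\frac{cK}{n\ln n},$$

because $K\ge C\sqrt{n\ln n}$. ∎

### A.5. Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* We have $\hat L(\hat w)\le\hat L(w^*)+M/n$. By (4), $\sqrt{\hat L(\hat w)}\le\sqrt{L^*}+C\sqrt{Mt/n}$. Apply Theorem 3.1 and square.

For the lower bound, use two inputs that the attack cannot move, and the loss $\phi_0(2+\cdot)$. The first input has probability $\varepsilon/2$, feature 1, auxiliary value 0, and a label in $\{\pm1\}$ with mean $\pm\nu$, where $\nu=c/\sqrt{\varepsilon n}$. The second has feature 0, auxiliary value 2 and label 1. Then $L^{\rm aux}\le\varepsilon$.

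A prediction $s$ at the first input has loss $3/2-y\chi(s)$, where $\chi$ is odd and non-decreasing with $\chi(1)=1$. Failing to predict the sign of the mean therefore costs at least $\varepsilon\nu/2$. The two sample laws have Kullback–Leibler divergence $O(n\varepsilon\nu^2)=O(c^2)$. For small $c$, Pinsker's inequality shows that under one of them the learner fails with probability at least $1/3$. ∎

*Proof of Corollary 3.5.* For the upper bound, work in normalized units. Take $\lambda=1/K$ with $K=\min\{\sqrt n,(n/\varepsilon)^{2/5}\}$. For large $n$, Theorem 3.2 applies. By AM–GM,

$$Ct\sqrt{M\|\hat w\|^2/n}\le\lambda\|\hat w\|^2+C^2t^2MK/n.$$

Also $\hat L(\hat w)+\lambda\|\hat w\|^2\le\hat L(w^*)+\lambda\tau$. With (4), these give

$$L(\hat w)-L^*\le\tilde O\big(1/K+n^{-1/2}+\varepsilon K^{3/2}/n+K/n\big)=\tilde O\big(n^{-1/2}+(\varepsilon/n)^{2/5}\big).$$

Alternatively, $\lambda=n$ gives $\|\hat w\|^2\le M/n$, and so $L(\hat w)\le2\varepsilon+M/n$.

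For $\varepsilon<n^{-1/4}$, the lower bound follows from Theorem 4.2. Otherwise put $K=(n/\varepsilon)^{2/5}\le\sqrt n$. If $\lambda\le1/K$, Theorem 3.3(a) gives excess risk at least $c/(K\sqrt{\ln n})$.

If $\lambda>1/K$, use a single input with label 1, feature $K^{-1/2}$, auxiliary value $4-K^{-1/2}$, and loss $\phi_0$. Then $L(w)=(1-w)^2/(2K)$ on $[0,1]$, so $L^{\rm aux}\le\varepsilon$ and $L^*=0$. A-RERM returns $\hat w=1/(1+2\lambda K)\le1/3$, whose excess risk is at least $2/(9K)$. ∎

## B. Missing Proofs in Section 4

### B.1. Proof of Theorem 4.1

We may assume $Rt^3\le cMn$, since otherwise the bound is trivial.

**Some iterate is good.** Put $\Delta_s=\langle g(w_s,z_s),w^*-w_s\rangle$. Consider the run that chooses $a_s=\operatorname{sign}\Delta_s$ when $|\Delta_s|>\gamma$, and $a_s=0$ otherwise. Let $r_s=\ell(w_s,z_s)-\ell(w^*,z_s)$.

If $a_s\neq0$, then $\|w_s-w^*\|^2$ decreases by at least

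$$\gamma^2=4\eta M\ge2\eta r_s+2\eta M.$$

If $a_s=0$, then by (3) it decreases by at least

$$2\eta r_s-\eta\gamma^2-2M\eta^2=2\eta r_s-6M\eta^2.$$

Summing gives $M\|a\|_0+\sum_sr_s\le\frac72\sqrt{MRn'}$. The iterate $w_s$ depends only on earlier examples. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-t}$,

$$M\|a\|_0+\sum_{s\le n'}\big(L(w_s)-L^*\big)\le5\sqrt{MRn't}.$$

All terms on the left are nonnegative. So this run is one of those enumerated, and one of its iterates has excess risk at most $5\sqrt{MRt/n'}$.

**Selection.** Condition on a first half for which this holds, and let $P_n$ now denote the held-out mean. Let $\mathcal C$ be the set of all iterates, and put

$$N=t+\ln|\mathcal C|\lesssim\sqrt{Rnt^3/M}.$$

Our assumption gives $N\le n$. Write $W=\bar w$. By Hoeffding's inequality for the good iterate, with probability at least $1-e^{-t}$,

$$P_n\ell(W,\cdot)\le L^*+C\sqrt{MRt/n}.\tag{14}$$

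Let $E$ be any event of probability at least $e^{-t}$ on which (14) holds. From now on, $\mathbb E$ is conditional on $E$. It suffices to prove that

$$x:=\mathbb EL(W)-L^*\lesssim\sqrt{MRt^3/n}.$$

Indeed, we can then take $E$ to be the event that (14) holds and the claimed bound fails, and conclude that this event has probability less than $e^{-t}$.

For fixed $d$ with $|d|\le M$ and $0<s\le n/(2M)$, the unconditional logarithmic moment generating function of $(P-P_n)d$ at $s$ is at most $2s^2Pd^2/n$. This follows from $e^{-y}\le1-y+y^2$ for $|y|\le1$.

Now let $\mathcal G$ be a partition of the values of $W$, and let $d$ depend only on the cell. Apply Jensen's inequality on the intersection of $E$ with each cell, average over cells, and optimize $s$. With $\mathcal E=t+\operatorname{Ent}(\mathcal G)$, this gives

$$\mathbb E(P-P_n)d\lesssim\sqrt{\mathcal E\,\mathbb EPd^2/n}+M\mathcal E/n.\tag{15}$$

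Put $\theta_j=2^{-j}R$ and $J=\lceil\log_2N\rceil\lesssim t$. Lemma A.1 gives nested $\theta_j$-flat partitions $\mathcal G_j$ for $j\le J$, with $\mathcal G_0$ trivial. Let $\mathcal G_{J+1}$ be the partition into single values. The conditional means $U_j$ satisfy $U_{J+1}=W$, and $\mathcal E_j\le t+6\cdot2^j$ for all $j\le J+1$.

Each $U_j$ lies in $\mathcal W_\tau$, so $L(U_j)\ge L^*$. Integrating Lemma A.2 over $z\sim\mathcal D$ gives

$$\mathbb EP\big(\ell(W,\cdot)-\ell(U_j,\cdot)\big)^2\le2Mx+5M\theta_j .$$

Apply (15) to $\ell(U_0,\cdot)$ and to each increment $\ell(U_j,\cdot)-\ell(U_{j-1},\cdot)$. Together with (14), this yields

$$x\lesssim\sqrt{\frac{MRt}n}+\sum_{j=1}^{J+1}\Big(\sqrt{\frac{\mathcal E_jM(x+\theta_j)}n}+\frac{M\mathcal E_j}n\Big).$$

We have $\sum_j\sqrt{\mathcal E_j}\lesssim t^{3/2}+\sqrt N$ and $\sum_j\sqrt{\mathcal E_j\theta_j}\lesssim t\sqrt R$. Solving for $x$ gives

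$$x\lesssim t\sqrt{MR/n}+M(t^3+N)/n\lesssim\sqrt{MRt^3/n}.$$

The total failure probability is at most $3e^{-t}\le\delta$. ∎

### B.2. Proof of Theorem 4.2

Use the construction of Theorem 3.3(b) with $a=1$ and

$$k=\big\lceil\max\{3/\varepsilon,\ \sqrt{n\ln n}\}\big\rceil.$$

For large $n$ we have $1\le b\le n/8$. Draw $B^*$ uniformly from $\mathcal B$, and spread the tag mass $1/2$ uniformly over $B^*$. The kernel, loss, attack and auxiliary model do not depend on $B^*$. Also $L^{\rm aux}=3/k\le\varepsilon$.

By Lemma A.5, we may assume that the learner's output $w$ lies in $\mathcal P$. By (11) and (13),

$$L(w)-L^*\ge L(w)-L(w_{B^*})\ge\frac{1-Q}{128k}+\frac1{8n}\sum_{i\in B^*}\max_{B\not\ni i}q_B^2 .$$

If $Q<1/2$, this is at least $1/(256k)$. Otherwise the output determines a set $B$ with $q_B\ge1/4$, and the excess risk is at least $|B^*\setminus B|/(128n)$.

Condition on the sample and on the learner's randomness. The complement of $B^*$ is then a uniform $b$-subset of the unobserved tags, of which there are at least $n$. Its expected overlap with the complement of $B$ is at most $b^2/n\le b/8$. By Markov's inequality, $|B^*\setminus B|\ge b/2$ with probability at least $3/4$.

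Since $k^2\ge n\ln n$, we have $b/n\ge c/k$. So in both cases the excess risk is at least $c/k$ with conditional probability at least $3/4$. By averaging, some fixed $B^*$ gives the same guarantee over the sample. Finally, $1/k\ge c\min\{\varepsilon,(n\ln n)^{-1/2}\}$. ∎
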